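# SHARP REGULARITY AND FINITE ELEMENT RATES FOR $H^1$-PENALIZED DIRICHLET CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS ON CONVEX PLANAR DOMAINS AND POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Gunzburger, Hou and Svobodny minimize the drag of a stationary flow by means of boundary velocities penalized in $H^1(\Gamma)$. We determine how far their regularity theorem and their energy error estimate extend when the control is the entire boundary velocity. On a convex planar domain, all solutions of the optimality system, for all $L^2$ forces, lie in $H^2\times H^1$ if and only if the curvature measure of the boundary has finite logarithmic energy, that is, the boundary is a Weil-Petersson curve. Convexity alone, which had been stated to suffice, does not. On every convex polygon and polyhedron, and at every viscosity, nonsingular solutions generically fail to lie in $H^2\times H^1$. On quasi-uniform meshes their finite element error is then of exact order $h$ for stable pairs of order two or higher, and of exact order $h|\log h|^{1/2}$ for the MINI element and for stable pairs with piecewise constant pressures.*

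## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain if $d=2$ and a convex polyhedron if $d=3$, and let $\Gamma$ be its boundary. Given a viscosity $\nu>0$ and a force $f\in L^2(\Omega)$, one seeks a boundary velocity $g$ that minimizes

$$\mathcal K(u)=\frac\nu4\int_\Omega|\nabla u+\nabla u^T|^2-\int_\Omega f\cdot u+\frac\nu2\int_\Gamma\big(|\nabla_\Gamma g|^2+|g|^2\big)\tag{1.1}$$

among the solutions of

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma.\tag{1.2}$$

This is the drag problem of Gunzburger, Hou and Svobodny [14], normalized as in their formula (2.4). In their notation we take $\Gamma_c=\Gamma$ and $\mathbf b=0$ throughout. Thus no loss of regularity comes from prescribed boundary data or from the rim of a control region.

In [14], optimal velocities are shown to lie in $H^{3/2}(\Omega)$, and in $H^2(\Omega)$ if $\Gamma$ is of class $C^{1,1}$ (Theorems 2.1 and 3.5 there). A finite element method is analyzed on convex polyhedral domains, where an $O(h^m)$ estimate is proved for velocities in $H^{m+1}(\Omega)$, $m\ge1$ (Theorem 4.5 there). The two classes of domains are disjoint. They are linked by the first remark after Theorem 3.5, which states without proof that the $H^2$ result holds on convex planar domains when $\Gamma_c=\Gamma$.

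That remark is not correct, and we find the exact condition under which it holds. If $\kappa$ is the curvature measure of the convex curve $\Gamma$ and $|s-t|$ is arc distance, the condition is

$$I(\kappa)=\iint\log^+\frac1{|s-t|}\,d\kappa(s)\,d\kappa(t)<\infty\tag{1.3}$$

(Theorem 3.4). It holds for every convex $C^{1,\alpha}$ curve. It fails for every polygon and for some strictly convex $C^1$ curves. It is equivalent to the unit tangent being in $H^{1/2}(\Gamma)$, which among chord-arc curves characterizes the Weil-Petersson class [3].

We then find the true rate of the method of [14] at nonsingular solutions, on quasi-uniform meshes of convex polygons and polyhedra (Theorem 4.3). No regularity of the solution is assumed. Generically, in the sense of Section 2, the hypothesis of [14, Theorem 4.5] fails even for $m=1$. The rate $h$ nevertheless holds for Taylor-Hood and other stable pairs of order at least two, and raising the degree does not improve it. For the MINI element and for piecewise constant pressures the exact rate is $h|\log h|^{1/2}$.

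The cause is the penalty itself. It makes the Cartesian components of $g$ differentiable with respect to arclength, even across a corner. For an $H^2$ velocity this determines the whole gradient at the corner, and the resulting matrix need not have zero trace.

Corner effects in Dirichlet control have been studied for other penalties. See [1] for the $L^2(\Gamma)$ penalty and [20] for the energy penalty, both for scalar equations. The closest work known to us is that of Gong, Mateos, Singler and Zhang [12], who treat these two penalties for Stokes flow in polygons and observe that $L^2$-penalized controls can jump at convex corners. We know of no earlier sharp result for (1.1) on nonsmooth domains.

Two of our ingredients are classical: the corner compatibility condition for solenoidal fields [2], [15], and the Goodier-Taylor corner flow with logarithmic pressure (see [18]). Sufficient conditions for $H^2$ estimates for the Stokes system, with boundaries close to the class $H^{3/2}$, are given by Breit [4] in terms of Sobolev multipliers.

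Section 2 treats the optimality system and proves the genericity statement behind our examples. Section 3 concerns planar convex domains, and Section 4 finite elements. Section 5 carries the regularity results and the lower bounds over to the tracking functional of [14].

### 1.1. Notation

We use the same symbols for spaces of scalar and vector functions. The norms of $H^s(\Omega)$ and $H^s(\Gamma)$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\Gamma}$. The inner products of $L^2(\Omega)$, $L^2(\Gamma)$ and $H^1(\Gamma)$ are $(\cdot,\cdot)$, $(\cdot,\cdot)_\Gamma$ and $(\cdot,\cdot)_{1,\Gamma}$. The outer normal is $n$, and $L^2_n(\Gamma)$, $H^1_n(\Gamma)$ consist of fields with zero total flux. We put $(\nabla v)_{ij}=\partial_jv_i$ and

$$a(u,v)=\tfrac12(\nabla u+\nabla u^T,\nabla v+\nabla v^T),\qquad c(u,v,w)=((u\cdot\nabla)v,w),$$

$$A(u,v)=a(u,v)+(u,v)_{1,\Gamma}.$$

Let $X=\{v\in H^1(\Omega):v|_\Gamma\in H^1(\Gamma)\}$, with $\|v\|_X^2=\|v\|_1^2+\|v\|_{1,\Gamma}^2$. By Korn's inequality $A$ is coercive on $X$. Let $Z$ be the solenoidal subspace of $X$, and $Z_0=Z\cap H_0^1(\Omega)$. For $F\in H^1(\Omega)^*$ define $RF\in Z$ and $SF\in Z_0$ by

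$$A(RF,v)=(F,v)\quad\forall v\in Z,\qquad a(SF,w)=(F,w)\quad\forall w\in Z_0.$$

For $k\in H^1_n(\Gamma)$, the Stokes extension $\mathcal Ek\in Z$ has trace $k$ and is $a$-orthogonal to $Z_0$. A *polytope* is a convex polygon or polyhedron.

### 1.2. Quoted results

**(Q1)** *The Stokes problem on Lipschitz domains* ([9], [6]; [17] includes $d=2$). The operator $\mathcal E$ extends to a bounded injective map $L^2_n(\Gamma)\to L^3(\Omega)$. It maps $H^1_n(\Gamma)$ into $W^{1,3}(\Omega)$ with boundary stress in $L^2(\Gamma)$, so that

$$|a(\mathcal Eg,\mathcal Ek)|\le C\|g\|_{1,\Gamma}\|k\|_{0,\Gamma}.$$

Moreover $S$ maps $L^{3/2}(\Omega)$ into $W^{1,3}(\Omega)$.

**(Q2)** *Traces on Lipschitz domains* [16, Chapter 3]. Let $m\ge1$ and $0<s<1$, and let $\psi_\beta\in H^s(\Gamma)$ be given for all multi-indices $|\beta|\le m$. Suppose that, for $|\beta|<m$, $\psi_\beta\in H^1(\Gamma)$ and $\nabla_\Gamma\psi_\beta$ is the tangential part of $(\psi_{\beta+e_1},\dots,\psi_{\beta+e_d})$. Then some $\psi\in H^{m+s+1/2}(\Omega)$ has $\partial^\beta\psi=\psi_\beta$ on $\Gamma$ for all $|\beta|\le m$.

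**(Q3)** *The Stokes problem on polytopes* ([15], [8]). If $\Omega$ is a polytope and $F\in L^2(\Omega)$, then $SF\in H^2(\Omega)$ and its pressure is in $H^1(\Omega)$. We also use Bogovskii's theorem [10, Section III.3]: every function in $H^1_0(\Omega)$ with zero mean is the divergence of a field in $H^2_0(\Omega)$.

## 2. THE OPTIMALITY SYSTEM AND ITS DEPENDENCE ON THE FORCE

After the pressures and boundary stresses are eliminated, the optimality system [14, (2.1)-(2.3), (3.26)-(3.29)] asks for $(u,\mu)\in Z\times Z_0$ such that

$$\nu a(u,w)+c(u,u,w)=(f,w)\qquad\forall w\in Z_0,\tag{2.1}$$

$$\nu A(u,v)-(f,v)=\nu a(v,\mu)+c(v,u,\mu)+c(u,v,\mu)\qquad\forall v\in Z.\tag{2.2}$$

The control is $g=u|_\Gamma$. For all $u,v\in H^1(\Omega)$ and $\mu\in H_0^1(\Omega)$, the last two terms of (2.2) add up to $(B(u,\mu),v)$, where

$$B(u,\mu)=(\nabla u)^T\mu-(u\cdot\nabla)\mu-(\operatorname{div}u)\mu .$$

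The pressures $p$ and $\phi$ have zero mean. They are determined by (1.2) and by $-\nu\Delta\mu+\nabla\phi=-(u\cdot\nabla)u-B(u,\mu)$.

In the unknown $U=(u-\mu,\mu)$ the system becomes

$$U=T\big((f,0)+N(U)\big),\tag{2.3}$$

where

$$T(F_1,F_2)=\nu^{-1}(RF_1,SF_2),\qquad N(U)=\big(B(u,\mu),\,-(u\cdot\nabla)u-B(u,\mu)\big).$$

Here $N$ is a continuous quadratic map from $\mathcal X=X\times H^1_0(\Omega)$ to $Y=L^{3/2}(\Omega)\times L^{3/2}(\Omega)$, and $T:Y\to\mathcal X$ is compact. As in [14], a solution is *nonsingular* if the linearized system is uniquely solvable, that is, if $I-TN'(U)$ is invertible. It then lies on a locally unique analytic branch $f\mapsto U(f)$, $f\in L^2(\Omega)$.

Let $D=\{g\in H^1_n(\Gamma):\Delta_\Gamma g\in L^2(\Gamma)\}$, with the graph norm, where $\Delta_\Gamma$ acts on Cartesian components. For $d=2$ this is the space of zero-flux fields that are $H^2$ periodic functions of arclength. Put

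$$\mathcal F=\{\mathcal Eg+SF:\ g\in D,\ F\in L^2(\Omega)\}.$$

**LEMMA 2.1:** *The formula $(\mathcal Lg,k)_\Gamma=A(\mathcal Eg,\mathcal Ek)$, $k\in H_n^1(\Gamma)$, defines an isomorphism $\mathcal L:D\to L^2_n(\Gamma)$. For $F\in L^{3/2}(\Omega)$ we have $RF=\mathcal Eg+SF$, where $g\in D$ and*

$$(\mathcal Lg,k)_\Gamma=(F,\mathcal Ek)\qquad\forall k\in L^2_n(\Gamma).\tag{2.4}$$

*Every solution of (2.1)-(2.2) satisfies $N(U)\in L^2(\Omega)\times L^2(\Omega)$ and $u,\mu\in\mathcal F$.*

*Proof:* By (Q1), the map $k\mapsto A(\mathcal Eg,\mathcal Ek)$ is $L^2(\Gamma)$-bounded on $H^1_n(\Gamma)$ exactly when $k\mapsto(g,k)_{1,\Gamma}$ is. Since the flux is an $L^2(\Gamma)$-bounded functional, this means $g\in D$. The first assertion now follows from the Lax-Milgram lemma.

If $g$ is the trace of $RF$, testing with $Z_0$ gives $RF=\mathcal Eg+SF$. Testing with $\mathcal Ek$ gives $A(\mathcal Eg,\mathcal Ek)=(F,\mathcal Ek)$, which is $L^2(\Gamma)$-bounded by (Q1). This proves the second assertion.

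By (2.3) and (Q1), it follows that $u,\mu\in W^{1,3}(\Omega)\subset L^6(\Omega)$. Hence $N(U)$ is square integrable, and (2.3) gives $u,\mu\in\mathcal F$. ∎

**LEMMA 2.2:** *If $\|f\|_0$ is small, depending on $\Omega$ and $\nu$, then (1.1)-(1.2) has exactly one global minimizer. It is given by the nonsingular branch through $U(0)=0$.*

*Proof:* A global minimizer $u$ exists by the proof of [14, Theorem 2.1]. An uncontrolled flow $\tilde u\in Z_0$ has $\mathcal K(\tilde u)=-\frac\nu2a(\tilde u,\tilde u)\le0$, so $\|u\|_X\le C\|f\|_0$. For small $f$ the linearization of (2.1) at $u$ is therefore coercive on $Z_0$. Hence a multiplier $\mu$ satisfying (2.2) exists, and the choice $v=\mu$ shows that it is small. The implicit function theorem identifies $U$ with $U(f)$. ∎

We say that a property holds *generically* if, for every $\nu>0$ and every nonsingular solution with force $f_0$, it holds for $U(f)$ for all $f$ in an $L^2$-neighborhood of $f_0$ outside an analytic hypersurface. No smallness of $f_0$ is required. Taking $f_0=0$ and using Lemma 2.2, we see that a generic property holds for the unique global minimizer for some arbitrarily small $f\in C_c^\infty(\Omega)$.

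**PROPOSITION 2.3:** *Let $\ell$ be a bounded linear functional on $D$ that is not bounded with respect to $\|\cdot\|_{1,\Gamma}$. Then $\ell(g)\ne0$ generically.*

*Proof:* It suffices to show that $f\mapsto\ell(g(f))$ has a nonzero derivative at each nonsingular solution. By Lemma 2.1, $\ell(g)=(\mathcal Lg,k)_\Gamma$ for some $k\in L^2_n(\Gamma)$.

Let $\mathcal C=N'(U)T$. The operator $I-\mathcal C$ is invertible on $Y$, because $I-TN'(U)$ is invertible on $\mathcal X$. The variation of $U$ in the direction $\dot f$ is $T\dot F$, where $\dot F=(I-\mathcal C)^{-1}(\dot f,0)$. By (2.4),

$$\nu\,\ell(\dot g)=(\dot F_1,\mathcal Ek)=(\dot f,z_1),\qquad z=(I-\mathcal C^*)^{-1}(\mathcal Ek,0)\in L^3(\Omega)\times L^3(\Omega).$$

Suppose that the derivative vanishes. Then $z_1=0$, so $\mathcal Ek=-(T^*N'(U)^*z)_1$.

The adjoint $R^*$ maps $X^*$ into $Z$. Indeed, if $v\in Z$ represents $\lambda\in X^*$ on $Z$ with respect to $A$, then $\lambda(RF)=A(RF,v)=(F,v)$. Thus $\mathcal Ek\in Z$. Being an $H^1$ solution of the homogeneous Stokes equations, $\mathcal Ek$ is the Stokes extension of its own trace, which lies in $H^1_n(\Gamma)$. Since $\mathcal E$ is injective, $k\in H^1_n(\Gamma)$. But then $\ell(g)=A(\mathcal Eg,\mathcal Ek)$ is bounded with respect to $\|g\|_{1,\Gamma}$, a contradiction. ∎

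## 3. REGULARITY OF SOLUTIONS ON CONVEX PLANAR DOMAINS

In this section $d=2$. We parametrize $\Gamma$ counterclockwise by arclength, and a prime denotes the arclength derivative. The unit tangent is $\tau=(\cos\theta,\sin\theta)$ with $\theta$ nondecreasing, and $\kappa=d\theta$. We write $x\times y=x_1y_2-x_2y_1$.

### 3.1. A necessary condition

**LEMMA 3.1:** *$I(\kappa)<\infty$ if and only if $\tau\in H^{1/2}(\Gamma)$.*

*Proof:* Choose $\delta>0$ so small that arcs of length $\delta$ have $\kappa$-measure at most $\pi$. For almost all $s<t<s+\delta$, $|\tau(s)-\tau(t)|$ is comparable to $\kappa((s,t))$. By Fubini's theorem,

$$\iint_{0<t-s<\delta}\frac{\kappa((s,t))^2}{(t-s)^2}\,ds\,dt=\iint_{|x-y|<\delta}\Big(\int_{|x-y|}^\delta\frac{l-|x-y|}{l^2}\,dl\Big)d\kappa(x)\,d\kappa(y).$$

The inner integral is $\log(\delta/|x-y|)+O(1)$. ∎

**LEMMA 3.2:** *Suppose that $I(\kappa)=\infty$. There are a point $s_0\in\Gamma$ and a vector $\bar\tau\neq0$, depending only on $\Gamma$, such that every solenoidal $v\in H^2(\Omega)$ with trace $g\in D$ satisfies $g'(s_0)\cdot\bar\tau=0$.*

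*Proof:* By Lemma 3.1 and compactness, there is a point $s_0$ such that $\tau$ is not $H^{1/2}$ on any arc around $s_0$. Let $\tau_\pm$ be the one-sided tangents there. By convexity $\bar\tau=\tau_++\tau_-\ne0$.

The trace $M$ of $\nabla v$ lies in $H^{1/2}(\Gamma)$ and satisfies $\operatorname{tr}M=0$ and $M\tau=g'$ almost everywhere. Every trace-free matrix satisfies $Mx\times y+x\times My=0$. We apply this to $M(s)$ with $x=\tau(s)$ and $y=\tau(t)$, and obtain

$$g'(s)\times(\tau(t)-\tau(s))=(g'(t)-g'(s))\times\tau(s)-\tau(s)\times(M(s)-M(t))\tau(t).$$

Since $g'\in H^1(\Gamma)$, it follows that

$$\iint\frac{|g'(s)\times(\tau(t)-\tau(s))|^2}{|s-t|^2}\,ds\,dt<\infty.\tag{3.1}$$

Assume that $g'(s_0)\cdot\bar\tau\ne0$. The vector $\tau(t)-\tau(s)$ is orthogonal to $\tau(t)+\tau(s)$.

If $\tau_+=\tau_-$, the latter sum tends to $\bar\tau$ as $s,t\to s_0$. So near $s_0$ the numerator in (3.1) is at least a positive multiple of $|\tau(t)-\tau(s)|^2$, which contradicts the choice of $s_0$.

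If $\tau_+\ne\tau_-$, the numerator has a positive limit as $s\uparrow s_0$ and $t\downarrow s_0$. The integral over $s<s_0<t$ then diverges, again a contradiction. ∎

### 3.2. An auxiliary estimate for the no-slip problem

For the converse we need the analogue of (Q3) on convex planar $C^1$ domains. We know of no reference that covers this case (see the discussion in [19]), so we include a proof. The use of the sign of the curvature in (3.3) follows the classical argument for the Laplacian [13, Chapter 3].

**LEMMA 3.3:** *If $\Omega\subset\mathbb R^2$ is bounded, convex and of class $C^1$, then $S$ maps $L^2(\Omega)$ into $H^2(\Omega)$.*

*Proof:* *Step 1.* Let $G=\{x_2>\sigma(x_1)\}$, where $\sigma$ is smooth and convex with $|\sigma'|\le\delta$. Let $\psi\in C^\infty(\overline G)$ be real and compactly supported, with $\psi=0$ and $\nabla\psi=0$ on $\partial G$. Put $\omega=\Delta\psi$, and let $\beta$ be the least constant such that $|\int\nabla\omega\cdot\nabla\zeta|\le\beta\|\nabla\zeta\|$ for all $\zeta\in C_c^\infty(G)$. Unmarked norms are $L^2$ norms. We claim that, if $\delta$ is a small absolute constant,

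$$\|\nabla^3\psi\|\le C\beta.\tag{3.2}$$

Let $\partial,\bar\partial$ be the Wirtinger derivatives and $W=4\partial^2\psi$, so that $\bar\partial W=\partial\omega$. On $\partial G$ we have $\nabla^2\psi=\omega\,n\otimes n$. The trace of $W$, as a function of $x_1$, is therefore $w=-\omega e^{-2i\theta}$ with $\theta=\arctan\sigma'$. Green's formula gives

$$\|\partial W\|^2-\|\bar\partial W\|^2=\frac12\operatorname{Im}\int_{\mathbb R}\bar w\,dw=-\int_{\mathbb R}\omega^2\,d\theta\le0.\tag{3.3}$$

Hence $\|\nabla W\|\le C\|\nabla\omega\|$, and it suffices to bound $\|\nabla\omega\|$. With the unitary Fourier transform, (3.3) also says that $\int\xi|\hat w|^2d\xi\le0$. Therefore

$$|w|_{1/2}^2:=\int|\xi||\hat w|^2d\xi\le2m^2,\qquad m^2:=\int_{\xi<0}|\xi||\hat w|^2d\xi.$$

Flatten $G$ onto the upper half-plane by $(x_1,x_2)\mapsto(x_1,x_2-\sigma(x_1))$, keeping the names $W$ and $\omega$. In the new variables,

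$$\|\bar\partial W-\partial\omega\|\le C\delta\|\nabla\omega\|,\qquad\Big|\int\nabla\omega\cdot\nabla\zeta\Big|\le C(\beta+\delta\|\nabla\omega\|)\|\nabla\zeta\|\tag{3.4}$$

for all $\zeta$ with finite Dirichlet integral and zero trace.

Let $H$ be the holomorphic function on the half-plane whose boundary values have Fourier transform $\xi\,\overline{\hat w(-\xi)}\,1_{\xi>0}$, and let $\zeta=-2ix_2H$. Then $\bar\partial\zeta=H$, and Plancherel's theorem gives $\|H\|+\|\nabla\zeta\|\le Cm$. Since $\zeta$ has zero trace, $\int\partial\omega\,\bar\partial\zeta=\frac14\int\nabla\omega\cdot\nabla\zeta$. Consequently

$$m^2=\int_{\mathbb R}wH=2i\int H\,\bar\partial W=2i\int H(\bar\partial W-\partial\omega)+\frac i2\int\nabla\omega\cdot\nabla\zeta ,$$

and (3.4) yields $m\le C(\beta+\delta\|\nabla\omega\|)$.

For real $x,y$ and $|\vartheta|\le\pi/2$ we have $|x-y|\le\sqrt2\,|x-ye^{i\vartheta}|$. So for small $\delta$ the trace of $\omega$ satisfies $|\omega|_{1/2}\le\sqrt2\,|w|_{1/2}\le2m$. Now take for $\zeta$ in (3.4) the difference between $\omega$ and the harmonic extension of its trace. This gives

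$$\|\nabla\omega\|\le C(m+\beta+\delta\|\nabla\omega\|)\le C(\beta+\delta\|\nabla\omega\|),$$

and (3.2) follows.

*Step 2.* Choose smooth convex domains $\Omega_j$ increasing to $\Omega$ and smooth $F_j\to F$ in $L^2(\Omega)$. Let $\psi_j\in H^2_0(\Omega_j)$ be the stream function of the no-slip Stokes flow in $\Omega_j$ with force $F_j$. Extended by zero, the $\psi_j$ converge weakly in $H_0^2(\Omega)$ to the stream function $\psi$ of $SF$.

When convex functions converge to a $C^1$ function, their derivatives converge locally uniformly. So each point of $\Gamma$ has a neighborhood in which, for large $j$ and after a rotation, $\Omega_j$ coincides with a domain $G$ as in Step 1. For a cutoff $\chi$ supported there, (3.2) and Poincaré's inequality give

$$\|\nabla^3(\chi\psi_j)\|_{L^2(\Omega_j)}\le C(\|F_j\|_0+\|\psi_j\|_2).$$

Letting $j\to\infty$ and using interior regularity, we obtain $\psi\in H^3(\Omega)$. ∎

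### 3.3. The characterization

**THEOREM 3.4:** *Let $\Omega\subset\mathbb R^2$ be bounded and convex, and let $\nu>0$.*

*(a) If $I(\kappa)<\infty$, then for every $f\in L^2(\Omega)$ every solution of (2.1)-(2.2) satisfies $u,\mu\in H^2(\Omega)$ and $p,\phi\in H^1(\Omega)$.*

*(b) If $I(\kappa)=\infty$, then generically $u\notin H^2(\Omega)$. In particular, there are arbitrarily small $f\in C_c^\infty(\Omega)$ for which the unique global minimizer of (1.1)-(1.2) is not in $H^2(\Omega)$.*

*Proof:* (a) The measure $\kappa$ has no atoms, so $\Gamma$ is $C^1$. By Lemma 2.1 it suffices to show that $\mathcal F\subset H^2(\Omega)$, since the equations then give the regularity of the pressures.

Let $v=\mathcal Eg+SF\in\mathcal F$ and set

$$M=g'\otimes\tau-(g'\cdot\tau)\,n\otimes n.$$

Then $M\tau=g'$ and $\operatorname{tr}M=0$. Since $H^{1/2}\cap L^\infty$ is an algebra, Lemma 3.1 gives $M\in H^{1/2}(\Gamma)$.

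Let $J$ be the rotation by $\pi/2$. The matrix $J^{-1}M$ is symmetric. The function $J^{-1}g\cdot\tau$ has a periodic primitive, because $g$ has zero flux. We apply (Q2), with $m=2$ and $s=1/2$, to this primitive, the vector $J^{-1}g$ and the matrix $J^{-1}M$. We obtain $\psi\in H^3(\Omega)$ such that the solenoidal field $G=J\nabla\psi\in H^2(\Omega)$ has trace $g$. Then $v-G=S(F+\Delta G)$, which is in $H^2(\Omega)$ by Lemma 3.3.

(b) The functional $\ell(g)=g'(s_0)\cdot\bar\tau$ is bounded on $D$ but not with respect to $\|\cdot\|_{1,\Gamma}$. Apply Proposition 2.3 and Lemmas 3.2 and 2.2. ∎

*Remark:* If $\Gamma$ is convex and $C^{1,\alpha}$, arcs of length $r$ have $\kappa$-measure $O(r^\alpha)$, and (a) applies. Suppose instead that $\Gamma$ is smooth except at one point, near which it is the graph $x_2=|x_1|\,\big|\log|x_1|\big|^{-\beta}$, $\beta>0$. Such a curve is $C^1$ and can be strictly convex. The energy $I(\kappa)$ is finite exactly when $\int_0^{1/2}|\log r|^{-2\beta}\,dr/r$ is. So the $H^2$ regularity theorem holds on this domain if and only if $\beta>1/2$.

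## 4. FINITE ELEMENT APPROXIMATIONS

### 4.1. Finite element discretizations

In this section $\Omega$ is a polytope in $\mathbb R^d$, $d=2$ or $3$, with a quasi-uniform family of simplicial meshes of size $h\le1/2$. Let $V^h\subset H^1(\Omega)$ and $Q^h\subset L^2(\Omega)$ be velocity and pressure spaces of piecewise polynomials of degree at most $\bar k$, where $\bar k\ge2$ is fixed. We assume the uniform inf-sup condition for $V^h\cap H^1_0(\Omega)$ and the functions of zero mean in $Q^h$; see [11]. We consider two classes of pairs.

* *Pairs of order at least two.* The space $V^h$ contains the continuous piecewise quadratic fields, and $Q^h$ contains the continuous piecewise linear functions. Taylor-Hood pairs of all degrees are of this kind. We put $\rho(h)=h$.
* *First order pairs.* These are the MINI element and the pairs in which $Q^h$ is the space of piecewise constants and $V^h$ contains the continuous piecewise linear fields. We put $\rho(h)=h|\log h|^{1/2}$.

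Let

$$Z^h=\{v\in V^h:(\operatorname{div}v,q)=0\ \ \forall q\in Q^h\},\qquad Z^h_0=Z^h\cap H^1_0(\Omega).$$

The *discrete optimality system* is (2.1)-(2.2) with $Z,Z_0$ replaced by $Z^h,Z_0^h$. It is the system [14, (4.7)-(4.14)] with the multipliers of the linear constraints eliminated. We put $g^h=u^h|_\Gamma$. The pressures $p^h,\phi^h\in Q^h$, of zero mean, are recovered from the state and adjoint equations tested with $V^h\cap H^1_0(\Omega)$.

### 4.2. The singular part of a flow

By an *edge* $E$ we mean an edge of $\Omega$ if $d=3$ and a corner if $d=2$. Let $\alpha\in(0,\pi)$ be the interior angle at $E$. We use cylindrical coordinates $(r,\theta,z)$ about $E$, with $|\theta|<\alpha/2$ in $\Omega$. If $d=2$, all terms involving $z$ are to be omitted, faces are sides, and functions on $E$ are numbers.

Let $g\in D$. If two adjacent faces are unfolded into a plane, interior regularity shows that $g$ is locally $H^2$ across their common edge. Also, $g$ is $H^2$ on each whole face. Indeed, at a vertex of a convex polyhedron the face angles have a sum $\omega<2\pi$, so the nonconstant singular functions of $\Delta_\Gamma$ have exponents at least $2\pi/\omega>1$; see [7].

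Let $\tau_-,\tau_+$ be the unit tangents, before and after $E$, of a path on $\Gamma$ that crosses $E$ at a right angle. The derivative $\partial_sg$ along such paths has the same trace on $E$ from both faces. The only matrix $M_E$ with $M_E\tau_\pm=\partial_sg$ and $M_Ee_z=\partial_zg$ is

$$M_E=\partial_sg\otimes\xi+\partial_zg\otimes e_z,\qquad\xi=\frac{\tau_++\tau_-}{1+\tau_+\cdot\tau_-}.$$

We set

$$\lambda_E(g)=\operatorname{tr}M_E=\xi\cdot\partial_sg+e_z\cdot\partial_zg\ \in H^{1/2}(E).\tag{4.1}$$

Define

$$\Theta=r\big(\tfrac12+\Phi'(\theta)\big)e_r-2r\Phi(\theta)e_\theta,\qquad\Phi(\theta)=\frac{\alpha\sin2\theta-2\theta\sin\alpha}{4(\sin\alpha-\alpha\cos\alpha)}.$$

Since $\Phi(\pm\alpha/2)=0$ and $\Phi'(\pm\alpha/2)=-1/2$, the field $\Theta$ vanishes on both faces at $E$. Its vorticity is $-4\Phi-\Phi''$, and direct computation gives

$$\operatorname{div}\Theta=1,\qquad\Delta\Theta=\gamma\nabla\log r,\qquad\gamma=-\frac{2\sin\alpha}{\sin\alpha-\alpha\cos\alpha}\neq0.\tag{4.2}$$

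Fix a smooth cutoff $\chi(r)$ equal to $1$ near $0$. For $j\ge0$ and a smooth function $\lambda_{E,j}(z)$ supported in $E$ at distance at least $2^{-j}$ from its ends, put

$$w_{E,j}=\lambda_{E,j}(z)\chi(2^jr)\,\Theta,\qquad q_{E,j}=\gamma\,\lambda_{E,j}(z)\chi(2^jr)\log(2^jr),$$

$$\eta_{E,j}=\sum_{i=0}^32^{-ij}\|\partial_z^i\lambda_{E,j}\|_{L^2(E)}.$$

We take the support of $\chi$ so small, depending only on $\Omega$, that these functions vanish near every face not containing $E$. Then $w_{E,j}\in H^1_0(\Omega)$. Scaling and (4.2) give

$$2^j\big(\|w_{E,j}\|_1+\|q_{E,j}\|_0\big)+\|\Delta w_{E,j}-\nabla q_{E,j}\|_0+\|\operatorname{div}w_{E,j}\|_1+2^{-j}\|\operatorname{div}w_{E,j}\|_2\le C\eta_{E,j}.\tag{4.3}$$

**LEMMA 4.1:** *Let $v\in\mathcal F$ have trace $g$, and let $q\in L^2(\Omega)$ satisfy $-\Delta v+\nabla q\in L^2(\Omega)$. Then*

$$(v,q)=(v_0,q_0)-\sum_E\sum_{j\ge0}(w_{E,j},q_{E,j}),\qquad(v_0,q_0)\in H^2(\Omega)\times H^1(\Omega),\tag{4.4}$$

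*where $\sum_j\lambda_{E,j}=\lambda_E(g)$ and $\sum_j\eta_{E,j}<\infty$ for each $E$.*

*Proof:* Fix $0<\varepsilon<1/4$. On each face choose an $H^{1/2+\varepsilon}$ vector field $m$ whose trace on every edge $E$ of that face is $M_En$. For $d=3$ this is possible because these data are piecewise $H^{1/2}$, hence $H^\varepsilon$, on the boundary of the face.

The matrix $\nabla_\Gamma g+m\otimes n$ is $H^{1/2+\varepsilon}$ on each face and has the trace $M_E$ on $E$ from both sides. It therefore lies in $H^{1/2+\varepsilon}(\Gamma)$. By (Q2) there is $G\in H^{2+\varepsilon}(\Omega)$ with trace $g$ and with $\operatorname{div}G=\lambda_E(g)$ on each $E$.

If $d=2$, take $\lambda_{E,0}=\lambda_E(g)$ and no other term. If $d=3$, replace $\lambda_E(g)$ by zero within distance $2^{2-j}$ of the ends of $E$, and mollify at scale $2^{-j}$. Let $\lambda_{E,0}$ be the first of these approximations, and let $\lambda_{E,j}$, $j\geq 1$, be their successive differences. Since $2\varepsilon<1/2$, the truncations are bounded in $H^{2\varepsilon}(\mathbb R)$ and differ from $\lambda_E(g)$ by $O(2^{-2\varepsilon j})$ in $L^2$. Hence $\eta_{E,j}\le C2^{-2\varepsilon j}$.

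By (4.3) and interpolation, $\|\operatorname{div}w_{E,j}\|_{1+\varepsilon}\le C2^{-\varepsilon j}$. With $w=\sum_{E,j}w_{E,j}$, the function $e=\operatorname{div}(G-w)$ thus lies in $H^{1+\varepsilon}(\Omega)$ and vanishes on all edges. Consequently $e\,n\otimes n\in H^{1/2}(\Gamma)$.

By (Q2) there is $G_1\in H^2(\Omega)\cap H^1_0(\Omega)$ with $\nabla G_1=e\,n\otimes n$ on $\Gamma$. The function $e-\operatorname{div}G_1$ is in $H^1_0(\Omega)$ and has zero mean, so it equals $\operatorname{div}G_2$ with $G_2\in H^2_0(\Omega)$.

Now $\tilde v=v+w-G+G_1+G_2$ belongs to $Z_0$. With $q_0=q+\sum_{E,j} q_{E,j}$, (4.3) shows that $-\Delta\tilde v+\nabla q_0\in L^2(\Omega)$. By (Q3), $(\tilde v,q_0)\in H^2(\Omega)\times H^1(\Omega)$, and (4.4) holds with $v_0=v+w$. ∎

### 4.3. Error estimates

**PROPOSITION 4.2:** *Let $v,g,q$ be as in Lemma 4.1. Then*

$$\inf_{v^h\in V^h}\|v-v^h\|_X+\inf_{q^h\in Q^h}\|q-q^h\|_0\le C\rho(h).\tag{4.5}$$

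*If $\lambda_E(g)\ne0$ for some $E$, then $v\notin H^2(\Omega)$ and $q\notin H^1(\Omega)$. In that case there is also $c_0>0$ such that, for small $h$ and all $(v^h,q^h)\in V^h\times Q^h$,*

$$\|v-v^h\|_1\ge c_0h,\qquad\|q-q^h\|_0\ge c_0h,\qquad\|v-v^h\|_1+\|q-q^h\|_0\ge c_0\rho(h).\tag{4.6}$$

*Proof:* *The upper bound.* The trace of $v_0$ is $g$, which is $H^2$ on each face. So the piecewise linear nodal interpolant approximates $v_0$ to order $h$ in $X$. Likewise $q_0$ is approximated to order $h$ in $L^2(\Omega)$. It remains to show that

$$\inf_{w^h\in V^h\cap H^1_0}\|w_{E,j}-w^h\|_1+\inf_{q^h\in Q^h}\|q_{E,j}-q^h\|_0\le C\rho(h)\,\eta_{E,j}.\tag{4.7}$$

If $2^{-j}\le h$, take $w^h=0$ and $q^h=0$ and use (4.3).

Otherwise put $\tilde w=(1-\chi(r/h))w_{E,j}$, and let $\tilde q$ be $q_{E,j}$ with $\log(2^jr)$ replaced by $\log(2^j\sqrt{r^2+h^2})$. Since $\nabla\Theta$ is bounded and $\log(1+r^{-2})\in L^2(\mathbb R^2)$,

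$$\|w_{E,j}-\tilde w\|_1+\|q_{E,j}-\tilde q\|_0\le Ch\,\eta_{E,j}.$$

On the supports we have $2^j(r+h)\le C$, so that

$$|\nabla^i\tilde w|+|\nabla^{i-1}\tilde q|\le C(r+h)^{1-i}\sum_{l=0}^32^{-lj}|\partial_z^l\lambda_{E,j}|,\qquad i=2,3.$$

The $L^2$ norm of the right side is at most $C|\log h|^{1/2}\eta_{E,j}$ for $i=2$, and at most $Ch^{-1}\eta_{E,j}$ for $i=3$. The standard interpolation estimates now give (4.7). We use $i=2$ for first order pairs and $i=3$ for the others. The nodal interpolants of $\tilde w$ vanish on $\Gamma$.

*The lower bounds of order $h$.* Fix $E$ with $\lambda_E(g)\ne0$. Let $\mathcal T$ be the set of elements with an edge on $E$ if $d=3$, or with the vertex $E$ if $d=2$. Define the seminorms

$$[v]^2=\sum_{K\in\mathcal T}\min_\pi\|\nabla(v-\pi)\|_{L^2(K)}^2,\qquad[q]^2=\sum_{K\in\mathcal T}\min_\pi\|q-\pi\|_{L^2(K)}^2,$$

where $\pi$ runs over the polynomials of degree at most $\bar k$. They are lower bounds for $\|v-v^h\|_1$ and $\|q-q^h\|_0$.

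Fix an integer $m$ and split (4.4) into three parts.

First, the union of $\mathcal T$ has measure tending to zero. By the Bramble-Hilbert lemma, any pair in $H^2(\Omega)\times H^1(\Omega)$, and in particular $(v_0,q_0)$, has seminorms $o(h)$.

Second, by (4.7) for quadratic velocities and linear pressures on the same mesh, the terms with $j>m$ contribute at most $Ch\,t_m$. Here $t_m=\sum_{E'}\sum_{j>m}\eta_{E',j}$ tends to zero as $m\to\infty$.

Third, in a neighborhood of $\overline E$ depending on $m$, the terms with $j\le m$ add up to

$$\big(\lambda^m(z)\Theta,\ \gamma\lambda^m(z)\log r+\sigma^m(z)\big),\qquad\lambda^m=\sum_{j\le m}\lambda_{E,j},\tag{4.8}$$

where $\lambda^m$ and $\sigma^m$ are smooth.

By (4.2), neither $\Theta$ nor $\log r$ is a polynomial on any open set. The field $\Theta$ is homogeneous of degree one, and dilation changes $\log r$ by a constant. After translation along $E$ and dilation by $1/h$, the elements of $\mathcal T$ lie in a compact family of nondegenerate simplices. So on each $K\in\mathcal T$ the distances of $\Theta$ and $\log r$ from the polynomials, measured as above, are at least $c_1h^{d/2}$, with $c_1>0$ independent of $m$ and $h$.

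Freezing $\lambda^m$ and $\sigma^m$ at a point of $K$ changes the corresponding distances for (4.8) by $O(h^{d/2+1}|\log h|)$. Summing over $\mathcal T$, we obtain

$$\liminf_{h\to0}h^{-1}\min([v],[q])\ge c_2\|\lambda^m\|_{L^2(E)}-Ct_m,$$

with $c_2>0$ and $C$ independent of $m$. The right side tends to $c_2\|\lambda_E(g)\|_{L^2(E)}>0$. This proves the first two inequalities of (4.6), and shows that $v\notin H^2(\Omega)$ and $q\notin H^1(\Omega)$.

*The lower bound for first order pairs.* Now let $\mathcal T$ consist of the elements $K$ that lie in the neighborhood where (4.8) holds and whose distance $r_K$ from the line through $E$ is at least $C_0h$. For the MINI element we use $[v]$, with $\pi$ in the local velocity space. For piecewise constant pressures we use $[q]$, with $\pi$ constant.

The local MINI space contains the affine fields but no polynomial of exact degree two. By (4.2), $r|\nabla^2\Theta|$ is bounded below, while $r^2|\nabla^3\Theta|$ is bounded above. Taylor's formula and shape regularity therefore show that, if $C_0$ is large, the distance of $\Theta$ from the local space is at least $c_3h\,r_K^{-1}|K|^{1/2}$. The same bound holds for the distance of $\log r$ from the constants.

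Freezing $\lambda^m$ and $\sigma^m$ on $K$ leaves a velocity remainder with bounded second derivatives and a pressure remainder with gradient $O(1+|\log r|)$. For fixed $m$, these remainders and $(v_0,q_0)$ contribute $O(h)$ in total. By (4.7) the terms with $j>m$ contribute at most $C\rho(h)t_m$. Since $\int_{r>C_0h}r^{-2}\,r\,dr=|\log h|+O(1)$ over any fixed bounded range of radii, the seminorm in use satisfies

$$\liminf_{h\to0}\rho(h)^{-1}[\,\cdot\,]\ge c_4\|\lambda^m\|_{L^2(E)}-Ct_m.$$

Letting $m\to\infty$ completes the proof. ∎

**THEOREM 4.3:** *Let $\Omega$ be a convex polygon or polyhedron, let $\nu>0$ and $f\in L^2(\Omega)$, and let the meshes and spaces be as in Section 4.1. Let $(u,\mu)$ be a nonsingular solution of (2.1)-(2.2).*

*(a) For small $h$, the discrete optimality system has exactly one solution in a fixed neighborhood of $(u,\mu)$, and*

$$\|u-u^h\|_1+\|p-p^h\|_0+\|g-g^h\|_{1,\Gamma}+\|\mu-\mu^h\|_1+\|\phi-\phi^h\|_0\le C\rho(h).$$

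*(b) If $\lambda_E(g)\neq0$ for some edge $E$, then $u\notin H^2(\Omega)$ and $p\notin H^1(\Omega)$, and there is $c_0>0$ such that, for small $h$,*

$$\|u-u^h\|_1+\|p-p^h\|_0\ge c_0\rho(h),\qquad\min\big(\|u-u^h\|_1,\|p-p^h\|_0\big)\ge c_0h .$$

*These lower bounds hold for every pair in $V^h\times Q^h$.*

*(c) For each edge $E$, $\lambda_E(g)\ne0$ generically. In particular, (a) and (b) apply to the unique global minimizer for some arbitrarily small $f\in C_c^\infty(\Omega)$.*

*Proof:* (a) Define $T_h$ like $T$, with $Z^h,Z^h_0$ in place of $Z,Z_0$. The discrete system is $U^h=T_h((f,0)+N(U^h))$.

The two components of $T_h$ are mixed approximations of coercive problems. The inf-sup condition for $V^h\times Q^h$ in the norm of $X$ follows from the assumed one, since the field $v(x)=x$ controls the constant pressures. Both approximations are therefore quasi-optimal [11, Chapter II]. Lemma 2.1 and (4.5) give

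$$\|(T-T_h)F\|_{\mathcal X}=O(\rho(h))\qquad\text{for each }F\in L^2(\Omega)\times L^2(\Omega).\tag{4.9}$$

The operators $T_h$ are uniformly bounded on $H^1(\Omega)^*\times H^1(\Omega)^*$. In that space the square integrable data are dense and $Y$ is compactly embedded. Hence $\|T-T_h\|_{Y\to\mathcal X}\to0$.

Given this convergence, a continuous quadratic $N$ and a nonsingular $U$, the theorem of Brezzi, Rappaz and Raviart [5] (also [14, Theorem 4.1]) yields a locally unique $U^h$ with

$$\|U-U^h\|_{\mathcal X}\le C\big\|(T-T_h)\big((f,0)+N(U)\big)\big\|_{\mathcal X}.$$

By Lemma 2.1 and (4.9), the right side is $O(\rho(h))$. This bounds the errors in $u$, $g$ and $\mu$. The inf-sup condition bounds the pressure errors by these errors and the best approximation errors of $p$ and $\phi$, to which (4.5) applies.

(b) Apply Proposition 4.2 to $(v,q)=(u,p/\nu)$.

(c) If $d=2$, let $\ell=\lambda_E$. If $d=3$, let $\ell(g)=\int_E\lambda_E(g)\zeta\,dz$ with $0\ne\zeta\in C_c^\infty(E)$. This functional is bounded on $D$.

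In the unfolded coordinates $(s,z)$ consider the fields $s\,\chi(|s|/\delta)\,\zeta(z)\,\xi$. They tend to zero in $H^1(\Gamma)$ as $\delta\to0$, whereas (4.1) gives them a nonzero value of $\ell$ independent of $\delta$. Their fluxes tend to zero, and can be removed by subtracting multiples of a fixed smooth field supported inside one face. Thus $\ell$ is not bounded with respect to $\|\cdot\|_{1,\Gamma}$ on $D$. Proposition 2.3 and Lemma 2.2 conclude the proof. ∎

*Remark:* For a polygon, (4.4) says that $p+\nu\gamma\lambda_E(g)\log r$ is $H^1$ near the corner $E$. Thus the optimal pressure generically has a logarithmic singularity there. By (Q3), the uncontrolled flow with the same force has none.

*Remark:* The lower bounds concern best approximation, so they apply to every method that uses these spaces. They say nothing about graded meshes.

## 5. THE TRACKING FUNCTIONAL

The second functional of [14] is

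$$\mathcal J(u)=\frac14\int_\Omega|u-u_0|^4+\frac\nu2\|g\|_{1,\Gamma}^2 ,$$

where we assume $u_0\in L^6(\Omega)$. With $\Psi=|u-u_0|^2(u-u_0)\in L^2(\Omega)$, its optimality system consists of (2.1) and

$$\nu(g,v)_{1,\Gamma}+(\Psi,v)=\nu a(v,\mu)+(B(u,\mu),v)\qquad\forall v\in Z.\tag{5.1}$$

The regularity results and the lower bounds persist. We do not treat upper bounds for the discretization of (5.1).

**THEOREM 5.1:** *(a) If $d=2$ and $I(\kappa)<\infty$, every solution of (2.1), (5.1) satisfies $u,\mu\in H^2(\Omega)$.*

*(b) Let $f=0$ and $\nu>0$. Suppose that $d=2$ and $I(\kappa)=\infty$, or that $\Omega$ is a convex polyhedron. Then there is $u_0\in C^\infty_c(\Omega)$ for which no global minimizer of $\mathcal J$ subject to (1.2) lies in $H^2(\Omega)$. If $\Omega$ is a polytope, $u_0$ can be chosen so that (4.6) also holds for the velocity and pressure of every global minimizer.*

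*Proof:* As in Lemma 2.1, $(\mathcal L_0g,k)_\Gamma=(g,k)_{1,\Gamma}$ defines an isomorphism $\mathcal L_0:D\to L^2_n(\Gamma)$. Testing (5.1) with $\mathcal Ek$ and with $Z_0$ shows that $g\in D$ and

$$\nu(\mathcal L_0g,k)_\Gamma=(B(u,\mu)-\Psi,\mathcal Ek),\qquad\nu\mu=S(\Psi-B(u,\mu)).\tag{5.2}$$

Also $u=\mathcal Eg+\nu^{-1}S(f-(u\cdot\nabla)u)$. By (Q1), $u,\mu\in W^{1,3}(\Omega)$, and hence $u,\mu\in\mathcal F$. Part (a) follows from the inclusion $\mathcal F\subset H^2(\Omega)$ proved in Theorem 3.4.

For (b), let $\ell$ be the functional from the proof of Theorem 4.3(c) if $\Omega$ is a polytope, and the one from Theorem 3.4(b) otherwise. Write $\ell(g)=(\mathcal L_0g,k)_\Gamma$ with $k\ne0$. The field $\mathcal Ek$ is nonzero and smooth in $\Omega$. Multiplying it by a nonnegative cutoff, we get $\zeta\in C_c^\infty(\Omega)$ with $(|\zeta|^2\zeta,\mathcal Ek)>0$. Take $u_0=\varepsilon\zeta$.

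Global minimizers exist by [14, Section 5]. For any of them, $\mathcal J(u)\le\mathcal J(0)$ gives $\|u\|_{L^4}\le C\varepsilon$ and $\|g\|_{1,\Gamma}\le C\varepsilon^2$. Testing (2.1) with $u-\mathcal Eg$ then gives

$$\|u\|_1\le C\big(\|g\|_{1,\Gamma}+\|u\|_{L^4}^2\big)\le C\varepsilon^2.$$

As in Lemma 2.2, for small $\varepsilon$ a multiplier exists, and $\|\mu\|_1\le C\|\Psi\|_0\le C\varepsilon^3$. By (5.2),

$$\nu\,\ell(g)=\varepsilon^3(|\zeta|^2\zeta,\mathcal Ek)+O(\varepsilon^4),$$

which is nonzero for small $\varepsilon$. Lemma 3.2 and Proposition 4.2 give the conclusions. ∎
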